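# A Short Proof of the Regret Lower Bound in the Position-Based Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner who ranks items under the position-based click model (PBM) must pay to rule out each poor item, and the price depends on where that item is displayed. Lagrée, Vernade and Cappé quantified this price in an asymptotic lower bound on the regret, which they obtained by solving an optimization problem over all rankings. We prove the same bound from two elementary ingredients: an identity that writes the gap of a ranking as a sum of nonnegative item-by-item terms, and Jensen's inequality. The proof uses no linear program and no earlier bandit result, and it allows ties among the parameters.

## 1 Introduction

When a web page displays a list of items, a missing click has two possible causes: the item was unattractive, or its slot was overlooked. The PBM [2] describes this by making the click probability the product of an item parameter and a position parameter. A learner who wants to test a doubtful item thus faces a choice. A prominent slot yields more information, but it pushes better items down the list.

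The main theorem of Lagrée, Vernade and Cappé [10, Theorem 6] is a regret lower bound that accounts for this choice. Their proof adapts a change-of-measure result from [8], derives a variational bound in the style of [7], and relaxes it to a linear program with one variable per ranking. Following [3], an exchange argument then identifies the support of an optimal solution. That argument requires a feasibility lemma and a comparison of gaps, which is computed for lists containing two suboptimal items [10, Proposition 14, Lemmas 15 and 16].

Earlier, Vorobev and Gusev [13, Theorem 1] had stated a bound for general position-dependent rewards, which gives the same constant in the PBM. They obtain the information constraint from the law of large numbers and a covering of a simplex by cuboids. To separate the costs of different items, they use a rescheduling lemma whose proof is only sketched [13, Lemma 3]. Later lower bounds address other settings, with unknown position parameters [9] or observed examinations [14].

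Both arguments face the same obstacle: several poor items may appear in one list, and their costs interact through the items they displace. We remove it by looking at the prefixes of the list and centering the $m$-th prefix at the $m$-th best mean. Each poor item then contributes a term that does not depend on the rest of the list, and all other terms are nonnegative. This covers any number of poor items at once and leaves no optimization problem to solve.

Section 2 fixes the notation. Section 3 states two lemmas and deduces the theorem. The lemmas are proved in full in Appendix A. Appendix B, which is not needed for the theorem, recovers the variational bound of [10] as a consequence.

## 2 Setting and Notation

There are $K$ arms with unknown means $\theta\in\Theta=(0,1)^K$, and $L\le K$ positions with known examination probabilities $1\ge\kappa_1\ge\dots\ge\kappa_L>0$. An *action* is a list $a=(a_1,\dots,a_L)$ of distinct arms, and $\mathcal A$ is the set of actions.

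At round $t$, the algorithm selects $A(t)\in\mathcal A$ from its past observations, possibly at random. It then observes clicks $Z_1(t),\dots,Z_L(t)$. Given the past and $A(t)$, these are independent Bernoulli variables with means $\kappa_l\theta_{A_l(t)}$.

The mean reward of $a$ is $\mu_a(\theta)=\sum_l\kappa_l\theta_{a_l}$. Its gap is $\Delta_a(\theta)=\mu^*(\theta)-\mu_a(\theta)$, where $\mu^*(\theta)=\max_a\mu_a(\theta)$. The expected regret is
$$
\mathbb E_\theta R(T)=\mathbb E_\theta\sum_{t=1}^T\Delta_{A(t)}(\theta).
$$

We fix $\theta$, write $\Delta_a=\Delta_a(\theta)$, and label the arms so that $\theta_1\ge\dots\ge\theta_K$. The action $(1,\dots,L)$ is then optimal. For $k>L$, inserting arm $k$ at position $l$ of this action gives
$$
v_{k,l}=(1,\dots,l-1,k,l,\dots,L-1).
$$
The expected number of displays of arm $k$ at position $l$ is
$$
n_{k,l}(T)=\mathbb E_\theta\sum_{t=1}^T\mathbf 1\{A_l(t)=k\}.
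$$
Finally, $d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$ is the Bernoulli Kullback–Leibler divergence.

## 3 The Lower Bound on the Regret

### 3.1 Earlier bounds for multiple plays

As in [10, 11], we consider algorithms that learn every instance reasonably fast.

**Definition 1.** An algorithm is *uniformly efficient* if $\mathbb E_\lambda R(T)=o(T^\alpha)$ for all $\lambda\in\Theta$ and all $\alpha\in(0,1]$.

Since $\mathcal A$ is finite, the positive gaps of an instance are bounded away from zero. Such an algorithm therefore plays suboptimal actions $o(T^\alpha)$ times in expectation.

When every $\kappa_l$ equals one, Anantharam, Varaiya and Walrand [1] showed that each arm with $\theta_k<\theta_L$ costs asymptotically at least $(\theta_L-\theta_k)\log T/d(\theta_k,\theta_L)$. This is the cost of one display, multiplied by the number of displays needed to rule the arm out. In the PBM, both the cost of a display and the information it brings depend on the position. We treat them in turn.

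### 3.2 The argument in two steps

**Step 1: Splitting the gap among the arms.** A list costs at least as much as testing its poor arms one at a time, each in the same position.

**Lemma 2.** *For every $a\in\mathcal A$,*
$$
\Delta_a\ \ge\sum_{l:\,a_l>L}\Delta_{v_{a_l,l}}.
$$

The lemma follows by discarding nonnegative terms from identity (3) in Appendix A.1. The identity starts from summation by parts, the classical device for analyzing greedy solutions [5], which is applied to the single action $v_{k,l}$ in [13, proof of Theorem 3]. What we add is the centering that makes it work for every action. The inequality itself is the comparison sought in [10, Lemma 16]. It can also be viewed as a case of Shapley's substitutes property for assignment problems [12], which we do not use.

**Step 2: Bounding the information on one arm.** For $x\in(\theta_L,1)$, let
$$
J_k(x,T)=\sum_{l=1}^L n_{k,l}(T)\,d(\kappa_l\theta_k,\kappa_lx).
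$$
This is the expected evidence collected against the hypothesis that arm $k$ has mean $x$.

**Lemma 3.** *If the algorithm is uniformly efficient and $\theta_k<\theta_L<x<1$, then*
$$
\liminf_{T\to\infty}\frac{J_k(x,T)}{\log T}\ge1.
$$

Statements of this type, and the idea of raising the mean of a single arm, go back to Lai and Robbins [11]. The proof in Appendix A.2 follows Garivier, Ménard and Stoltz [6] in using expected counts rather than events. In place of their data-processing step, it applies Jensen's inequality directly, as in the elementary half of the Donsker–Varadhan formula [4].

### 3.3 The bound for the PBM

**Theorem 4.** *Every uniformly efficient algorithm satisfies*
$$
\liminf_{T\to\infty}\frac{\mathbb E_\theta R(T)}{\log T}\ \ge\ C(\theta):=\sum_{k:\,\theta_k<\theta_L}\ \min_{1\le l\le L}\frac{\Delta_{v_{k,l}}}{d(\kappa_l\theta_k,\kappa_l\theta_L)}.\tag{1}
$$

When the means are distinct, the sum runs over $k=L+1,\dots,K$, and (1) is exactly Theorem 6 of [10].

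*Proof.* All sums over $k$ range over the arms with $\theta_k<\theta_L$; these arms satisfy $k>L$. Fix $x\in(\theta_L,1)$ and set
$$
\gamma_k(x)=\min_l\frac{\Delta_{v_{k,l}}}{d(\kappa_l\theta_k,\kappa_lx)}\ \ge 0.
$$
Applying Lemma 2 at each round, and then the definition of $\gamma_k(x)$, gives
$$
\mathbb E_\theta R(T)\ \ge\ \sum_k\sum_{l=1}^L n_{k,l}(T)\,\Delta_{v_{k,l}}\ \ge\ \sum_k\gamma_k(x)\,J_k(x,T).\tag{2}
$$
By Lemma 3, the left-hand side of (1) is at least $\sum_k\gamma_k(x)$. Now let $x\downarrow\theta_L$. Each denominator tends to $d(\kappa_l\theta_k,\kappa_l\theta_L)>0$, so the sum tends to $C(\theta)$. ∎

Factoring out the smallest ratio of cost to information, as in (2), is also the concluding step in [13].

Nothing is lost by bypassing the variational bound of [10, Theorem 4]. That bound is (1) with $C(\theta)$ replaced by
$$
f(\theta)=\inf\Big\{\sum_a c_a\Delta_a\ :\ c\in\mathbb R_+^{\mathcal A},\ \ \sum_a c_a\sum_{l=1}^L d(\kappa_l\theta_{a_l},\kappa_l\lambda_{a_l})\ge1\ \text{ for all }\lambda\in B(\theta)\Big\},
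$$
where $B(\theta)$ is the set of $\lambda\in\Theta$ that agree with $\theta$ on arms $1,\dots,L$ and satisfy $\mu^*(\lambda)>\mu^*(\theta)$.

**Corollary 5.** *If $\theta_1>\dots>\theta_K$, every uniformly efficient algorithm satisfies $\liminf_{T\to\infty}\mathbb E_\theta R(T)/\log T\ge f(\theta)$.*

## Conclusion

The PBM lower bound can be proved one arm at a time, like the classical bound of Lai and Robbins. The only additional ingredient is the prefix identity, which separates the costs of arms displayed together. We have not revisited the algorithms of [10] or their regret upper bounds, which are independent of this argument.

## A Proofs of the Two Lemmas

### A.1 Proof of Lemma 2

Put $\kappa_{L+1}=0$ and $w_m=\kappa_m-\kappa_{m+1}\ge0$, so that $\kappa_l=\sum_{m=l}^Lw_m$. Let $D_m(a)$ be the symmetric difference of $\{1,\dots,m\}$ and $\{a_1,\dots,a_m\}$. Then
$$
\Delta_a=\sum_{m=1}^Lw_m\Big(\sum_{l=1}^m\theta_l-\sum_{l=1}^m\theta_{a_l}\Big)=\sum_{m=1}^Lw_m\sum_{j\in D_m(a)}|\theta_j-\theta_m|.\tag{3}
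$$
For the second equality, subtract $\theta_m$ from each term of the two inner sums and cancel the arms common to both. A remaining arm $j\le m$ contributes $\theta_j-\theta_m\ge0$, and a remaining arm $j>m$ contributes $\theta_m-\theta_j\ge0$.

An arm $k>L$ at position $l$ of $a$ belongs to $D_m(a)$ exactly when $m\ge l$. Its total contribution to (3) is therefore
$$
\sum_{m=l}^Lw_m(\theta_m-\theta_k).
$$
By (3) again, this equals $\Delta_{v_{k,l}}$, because $D_m(v_{k,l})$ is empty for $m<l$ and is $\{m,k\}$ for $m\ge l$. Discarding from (3) the contributions of the arms $j\le L$ proves the lemma. ∎

### A.2 Proof of Lemma 3

Let $\lambda$ be $\theta$ with its $k$-th coordinate replaced by $x$. Let $M$ be the number of rounds $t\le T$ in which arm $k$ is not displayed.

Under $\theta$, any action containing $k$ is suboptimal: it omits some arm $j\le L$, and $\theta_j\ge\theta_L>\theta_k$. Under $\lambda$, any action omitting $k$ is suboptimal: it contains some arm $j\ge L$, and $\lambda_j\le\theta_L<\lambda_k$. Uniform efficiency thus gives, for every $\alpha\in(0,1]$,
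$$
\mathbb E_\theta M=T-o(T),\qquad \mathbb E_\lambda M=o(T^\alpha).\tag{4}
$$

The history $H$ of actions and clicks up to round $T$ takes finitely many values. Its probability $p_\theta(H)$ is a factor determined by the algorithm, which does not involve the parameter, times the Bernoulli probabilities of the clicks, which are positive. Hence $p_\theta$ and $p_\lambda$ have the same support, and the ratio $\rho=p_\lambda(H)/p_\theta(H)$ satisfies
$$
-\log\rho=\sum_{t=1}^T\sum_{l=1}^L\mathbf 1\{A_l(t)=k\}\Big[Z_l(t)\log\frac{\kappa_l\theta_k}{\kappa_lx}+(1-Z_l(t))\log\frac{1-\kappa_l\theta_k}{1-\kappa_lx}\Big].
$$
Conditioning each term on $A(t)$ shows that $\mathbb E_\theta\log\rho=-J_k(x,T)$. By Jensen's inequality,
$$
\begin{aligned}
\log(1+\mathbb E_\lambda M)=\log\mathbb E_\theta[(1+M)\rho]
&\ge\mathbb E_\theta\log(1+M)-J_k(x,T)\\
&\ge\frac{\mathbb E_\theta M}{T}\log(1+T)-J_k(x,T).
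\end{aligned}
$$
The last step holds because the concave function $u\mapsto\log(1+u)$ lies above its chord on $[0,T]$.

Dividing by $\log T$ and using (4), we get $\liminf_{T\to\infty}J_k(x,T)/\log T\ge1-\alpha$. Let $\alpha\downarrow0$. ∎

## B Proof of Corollary 5

By Theorem 4, it suffices to show that $f(\theta)\le C(\theta)$. For each $k>L$, choose a position $l_k$ attaining the minimum in (1). Give the action $v_{k,l_k}$ the weight $1/d(\kappa_{l_k}\theta_k,\kappa_{l_k}\theta_L)$, and give all other actions weight zero. The resulting vector $c$ satisfies $\sum_ac_a\Delta_a=C(\theta)$.

To check that $c$ is feasible, take $\lambda\in B(\theta)$. Some $k>L$ has $\lambda_k>\theta_L$, since otherwise $(1,\dots,L)$ would remain optimal and $\mu^*(\lambda)$ would equal $\mu^*(\theta)$. The function $d(p,\cdot)$ is nonnegative, and increasing on $[p,1)$. The left-hand side of the constraint for $\lambda$ is therefore at least
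$$
\frac{d(\kappa_{l_k}\theta_k,\kappa_{l_k}\lambda_k)}{d(\kappa_{l_k}\theta_k,\kappa_{l_k}\theta_L)}\ge1.
$$
Hence $f(\theta)\le C(\theta)$. ∎
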